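\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathrm E}\def\vol{\mathrm{vol}}\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\def\Wc{\mathcal W}\def\Zc{\mathcal Z}\def\Kc{\mathcal K}\def\Qc{\mathcal Q}
\def\Pc{\mathcal P}\def\Lc{\mathcal L}\def\Vc{\mathcal V}\def\Ac{\mathcal A}
\def\Tc{\mathcal T}\def\Fc{\mathcal F}\def\tP{\tilde\Pi}

\title{\bf Optimal posterior contraction for covariate-based intensity estimation without the Poisson assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonparametric Bayesian estimation of the intensity of a spatial point process as a function of covariates, from one realisation on a growing window. Dolmeta and Giordano obtained minimax posterior contraction rates for rescaled Gaussian and Besov-Laplace priors when the points are Poisson given the covariates. We prove that the same posteriors, with no tempering, contract at the same rates for every point process with integrable cumulants. This includes log-Gaussian Cox, Neyman--Scott and determinantal processes. Under a variance bound on the covariates we also need one derivative less, and so cover the whole range of regularities in which the priors are defined. For hierarchical priors, dependence between the points changes the picture. A diverging complexity penalty on the regularity gives adaptation up to an arbitrarily slowly growing factor, while every bounded penalty fails for some Cox process.
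\end{abstract}

\tableofcontents

\section{Introduction}

A common aim in the analysis of point patterns is to learn how the frequency of events responds to explanatory variables recorded over the same region. Given a point process $N$ and a random field $Z$ on a window $\Wc$, one postulates $\E[N(A)|Z]=\int_A\rho(Z(x))dx$ and estimates $\rho$. This specifies only the mean of $N$. In applications the points are seldom independent given $Z$. Trees, for instance, cluster through seed dispersal, compete with their neighbours, and respond to variables that were not measured.

The frequentist theory has long allowed for this. In parametric models the Poisson likelihood provides a valid estimating function for dependent points \cite{S05,W07,GL07}. Nonparametric results beyond the Poisson case are available for kernel estimators \cite{G08,L24} and random forests \cite{BL25}.

The Bayesian theory for growing windows began with Giordano, Kirichenko and Rousseau \cite{GKR}. They gave a general contraction theorem in an empirical $L^1$-distance, with adaptation up to logarithms for hierarchical Gaussian priors, and optimal rates in non-random distances for truncated Gaussian wavelet priors and P\'olya trees, among others. Dolmeta and Giordano \cite{DG} extended the optimal $L^1$-rates to a wide class of rescaled Gaussian priors and to Besov-Laplace priors. Both papers assume that $N$ is Poisson given $Z$, although \cite[Section 5]{DG} points to clustering and unobserved covariates in the forestry data analysed there.

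Without that assumption the posterior is misspecified. General results for misspecified and Gibbs posteriors \cite{KvdV06,GM20,SM23} rest on exponential moment conditions, often combined with a small learning rate, whereas the counts of a log-Gaussian Cox process typically have no exponential moments. For rescaled Gaussian priors in regression-type inverse problems, \cite{SS26} allows a sufficiently small misspecification of the noise, and \cite{J26} treats dependent Gaussian errors with the correct likelihood. We know of no earlier contraction rate for Poisson-likelihood posteriors under general dependence between the points.

\subsection{Main contributions}

Theorems \ref{Th:G} and \ref{Th:L} remove the Poisson assumption from Theorems 3.4 and 3.5 of \cite{DG}. The likelihood, the priors and the rate $n^{-\alpha/(2\alpha+d)}$ are unchanged; here $n=\vol(\Wc)$, $\alpha$ is the regularity and $d$ is the number of covariates. Of $N$ we ask only that its cumulants be integrable. The dependence may be arbitrarily strong and is neither modelled nor estimated. The one hypothesis that we add is a condition on the derivatives of the link function, which holds for the exponential, sigmoid and softplus links.

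The theorems also lower the regularity thresholds from $\alpha>1+d/2$ to $\alpha>d/2$ for Gaussian priors, and from $\alpha>1+d$ to $\alpha>d$ for Besov-Laplace priors. For this we replace exponential concentration of the covariates by a variance bound, satisfied by both families of covariate fields in \cite{DG}. Contraction in the empirical $L^2$-distance needs no assumption on the covariates at all.

We then address adaptation, which is left open in \cite{DG}. We give $\alpha$ hyper-prior weights proportional to $\exp(-a_nn^{d/(2\alpha+d)})$. Theorem \ref{Th:A} yields the optimal rate times $\sqrt{a_n}$ once $a_n$ exceeds a constant, so any $a_n\to\infty$, however slow, works for all the processes considered. Theorem \ref{Th:F} shows that divergence is necessary. If $a_n$ is bounded, there is a Cox process with constant intensity for which the posterior does no better than the rate of the roughest prior in the hierarchy.

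The usual proofs use exponentially powerful tests and the fact that likelihood ratios have mean one. Neither is available here. Instead, we show that for most draws $v$ from the prior, the log-likelihood is small at all smooth perturbations of $v$. This needs only polynomial moments. We then apply the isoperimetric inequality of the prior to the \emph{data-dependent} set of such draws. The outcome is a general bound on the integrated likelihood, Theorem \ref{Th:Gen}.

Section \ref{Sec:Model} describes the model, Section \ref{Sec:Res} states the results and Section \ref{Sec:Disc} discusses open points. Examples and all proofs are in the Supplement.

\section{Covariate-based intensity estimation with dependent points}\label{Sec:Model}

Let $Z=(Z(x),\,x\in\R^D)$ be a jointly measurable random field with values in $\Zc=[0,1]^d$. Let $Z^{(n)}$ be its restriction to the window $\Wc_n=[-n^{1/D}/2,n^{1/D}/2]^D$ of volume $n$. We observe $Z^{(n)}$ and a finite point process $N^{(n)}=\{X_1,X_2,\dots\}$ on $\Wc_n$ such that
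\begin{equation}\label{Eq:Mean}
\E[N^{(n)}(A)|Z]=\int_A\rho_0(Z(x))dx,\qquad A\subseteq\Wc_n\ \text{Borel},
\end{equation}
for an unknown function $\rho_0$. Given a prior $\Pi_n$, inference is based, as in \cite{DG}, on
\begin{equation}\label{Eq:Post}
d\Pi_n(\rho|N^{(n)},Z^{(n)})\propto
\exp\Big\{\sum_i\log\rho(Z(X_i))-\int_{\Wc_n}\rho(Z(x))dx\Big\}d\Pi_n(\rho).
\end{equation}
We call \eqref{Eq:Post} the posterior whether or not $N^{(n)}$ is conditionally Poisson. The proofs show that its normalising constant is finite with probability tending to one; on the complementary event it may be defined arbitrarily.

\section{Main results}\label{Sec:Res}

\subsection{Notation and function spaces}

We write $\mu(f)=\int fd\mu$. The occupation measure of the covariates is the probability measure $\mu_n$ on $\Zc$ given by $\mu_n(f)=n^{-1}\int_{\Wc_n}f(Z(x))dx$. The supremum norm is $\|\cdot\|_\infty$, and $L^1$ with no measure indicated refers to Lebesgue measure on $\Zc$.

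Fix an integer $r$ larger than all regularity parameters below. Let $(\psi_\ell,\,\ell\ge1)$ be an orthonormal basis of $L^2(\Zc)$ of boundary-corrected Daubechies wavelets of class $C^r$, ordered by resolution \cite[Section 4.3]{GN16}. Level $i$ thus consists of about $2^{id}$ functions with indices $\ell\asymp2^{id}$. Their supports have diameter $O(2^{-i})$ and bounded overlap, and their derivatives of order $j\le r$ are $O(2^{i(d/2+j)})$. For $p\in\{1,2\}$, the space $B^s_p$ has norm
\[
\Big\|\sum_\ell f_\ell\psi_\ell\Big\|_{B^s_p}^p=\sum_\ell\ell^{p(s/d+1/2)-1}|f_\ell|^p,
\]
and $H^s=B^s_2$.

\subsection{Assumptions on the points, the covariates and the link}

The $j$-th conditional cumulant measure of $N^{(n)}$ is the symmetric signed measure $\gamma_j$ on $\Wc_n^j$ whose value on $A_1\times\dots\times A_j$ is the joint cumulant of $N^{(n)}(A_1),\dots,N^{(n)}(A_j)$ given $Z$. We write $|\gamma_j|$ for its total variation measure.

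\begin{condition}\label{C:N}
Equation \eqref{Eq:Mean} holds. For each $j\ge2$, the count $N^{(n)}(\Wc_n)$ has a finite conditional $j$-th moment, and there is a constant $\Gamma_j$ such that, almost surely,
\[
|\gamma_j|(A\times\Wc_n^{j-1})\le\Gamma_j\vol(A)\qquad\text{for all $n$ and all Borel $A\subseteq\Wc_n$.}
\]
\end{condition}

This is an inhomogeneous form of Brillinger mixing, a standard type of assumption in spatial statistics, cf.~\cite{GL07}. It holds for Poisson processes, and Appendix \ref{App:N} verifies it for the usual clustered and repulsive models. The proofs use only finitely many $j$.

\begin{condition}\label{C:Z}
The field $Z$ is stationary, and the law $\nu$ of $Z(x)$ has a bounded density. Moreover, one of the following holds.
\begin{itemize}
\item[(a)] There is $K$ such that $\Var[\mu_n(f)]\le K\nu(f^2)/n$ for all $n$ and all bounded Borel $f$.
\item[(b)] For each $K_1$ there is $K_2>0$ such that $\Pr(|\mu_n(f)-\nu(f)|>t)\le2e^{-K_2nt^2}$ for all $n$, $t>0$ and $\|f\|_{W^{1,\infty}}\le K_1$.
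\end{itemize}
\end{condition}

Alternative (b) is the assumption of \cite{DG}. Alternative (a) holds for the Gaussian fields and the Poisson tessellations considered there; see Appendix \ref{App:Z}.

\begin{condition}\label{C:Link}
The link $\eta:\R\to(0,\infty)$ is of class $C^2$, with $\eta'>0$ and $\eta'+|\eta''|\le C(1+\eta)$ for some constant $C$.
\end{condition}

Examples are $e^y$, $\lambda/(1+e^{-y})$ with $\lambda>0$, and $\log(1+e^y)$.

\subsection{Posterior contraction rates for Gaussian priors}

Let $W$ be a centred Gaussian random element of $C(\Zc)$ whose reproducing kernel Hilbert space (RKHS) is $H^\alpha$, with equivalent norms. Mat\'ern processes qualify, and so does the wavelet series
\begin{equation}\label{Eq:GW}
W=\sum_\ell\ell^{-\alpha/d}\xi_\ell\psi_\ell,\qquad\xi_\ell\ \text{i.i.d. }N(0,1),
\end{equation}
for any $\alpha>d/2$. The rescaled Gaussian prior $\Pi_n$ is the law of $\eta(n^{-d/(4\alpha+2d)}W)$.

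\begin{theorem}\label{Th:G}
Let $\alpha>d/2$ and $\rho_0=\eta\circ w_0$ with $w_0\in H^\alpha$. Assume Conditions \ref{C:N} and \ref{C:Link}, and let $\Pi_n$ be the rescaled Gaussian prior. Then, for any covariate field and for $M$ large enough,
\begin{equation}\label{Eq:Emp}
\E\,\Pi_n\big(\|\rho-\rho_0\|_{L^2(\mu_n)}>Mn^{-\frac\alpha{2\alpha+d}}\,\big|\,N^{(n)},Z^{(n)}\big)=O\big(n^{-\frac d{2\alpha+d}}\big).
\end{equation}
If in addition Condition \ref{C:Z}(a) holds, or Condition \ref{C:Z}(b) holds and $\alpha>1+d/2$, then for $M$ large enough,
\begin{equation}\label{Eq:Pop}
\E\,\Pi_n\big(\|\rho-\rho_0\|_{L^1(\nu)}>Mn^{-\frac\alpha{2\alpha+d}}\,\big|\,N^{(n)},Z^{(n)}\big)\to0.
\end{equation}
\end{theorem}

Theorem 3.4 of \cite{DG} gives \eqref{Eq:Pop} for conditionally Poisson points under Condition \ref{C:Z}(b). Its prior must be supported on $C^1(\Zc)$, which forces $H^\alpha\subset C^1$ and hence $\alpha>1+d/2$. That theorem is phrased for H\"older ground truths, but its proof uses the property $w_0\in H^\alpha$ that we assume. The rate is the minimax one for $\alpha$-regular intensities already in the Poisson model, cf.~\cite{K98,DG}. Dependence between the points therefore affects only the constant.

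\subsection{Posterior contraction rates for Besov-Laplace priors}

Now let
\begin{equation}\label{Eq:LW}
W=\sum_\ell\ell^{-(\alpha/d-1/2)}\xi_\ell\psi_\ell,\qquad\xi_\ell\ \text{i.i.d. with density}\propto e^{-|t|/2}.
\end{equation}
The rescaled Besov-Laplace prior $\Pi_n$ is the law of $\eta(n^{-d/(2\alpha+d)}W)$.

\begin{theorem}\label{Th:L}
Let $\alpha>d$ and $\rho_0=\eta\circ w_0$ with $w_0\in B^\alpha_1$. Assume Conditions \ref{C:N} and \ref{C:Link}, and let $\Pi_n$ be the rescaled Besov-Laplace prior. Then \eqref{Eq:Emp} holds for any covariate field. If in addition Condition \ref{C:Z}(a) holds, or Condition \ref{C:Z}(b) holds and $\alpha>1+d$, then \eqref{Eq:Pop} holds.
\end{theorem}

Theorem 3.5 of \cite{DG} treats conditionally Poisson points under Condition \ref{C:Z}(b), with $\alpha>1+d$. The range $\alpha>d$ is the largest possible for this prior, since \eqref{Eq:LW} diverges in $L^2$ when $\alpha\le d$.

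\subsection{Hierarchical Gaussian and Besov-Laplace priors}

From now on, $p=2$ in the Gaussian case and $p=1$ in the Besov-Laplace case. Fix $d/p<\alpha_-<\alpha_+$ and a sequence $0\le a_n\le\log n$. Draw $\alpha$ from
\begin{equation}\label{Eq:Hyper}
\pi_n(\alpha)\propto\exp\big(-a_nn^{\frac d{2\alpha+d}}\big),\qquad
\alpha\in\Ac_n=\{\alpha_-+i/\log n:i=0,1,\dots\}\cap[\alpha_-,\alpha_+].
\end{equation}
Given $\alpha$, draw $\rho$ from the rescaled prior based on \eqref{Eq:GW} or \eqref{Eq:LW}, and let $\Pi_n$ be the resulting law. Weights of this form, with constant $a_n$, come from \cite{LvdV07} and were used for Besov-Laplace priors in \cite{G23}.

\begin{theorem}\label{Th:A}
Let $\rho_0=\eta\circ w_0$ with $w_0\in B^\beta_p$ for some $\beta\in[\alpha_-,\alpha_+]$. Assume Conditions \ref{C:N}, \ref{C:Z}(a) and \ref{C:Link}, with the density of $\nu$ bounded away from zero. There is $a_0\ge1$, depending only on $(\Gamma_j)$, $\eta$, $\alpha_\pm$, the basis and an upper bound for $\|w_0\|_\infty$, with the following property. If $a_n\ge a_0$ for all large $n$, then for $M$ large enough,
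\[
\E\,\Pi_n\big(\|\rho-\rho_0\|_{L^1}>M\sqrt{a_n}\,n^{-\frac\beta{2\beta+d}}\,\big|\,N^{(n)},Z^{(n)}\big)\to0.
\]
\end{theorem}

With known bounds on the dependence and on $\|w_0\|_\infty$, a constant $a_n$ thus gives exact minimax adaptation. Without them, one may take any $a_n\to\infty$. The next result shows that no bounded sequence serves all processes.

\begin{theorem}\label{Th:F}
Let $\eta=\exp$ and $\bar a<\infty$. There are a field $Z$ satisfying Condition \ref{C:Z}(a) and (b) with $\nu$ uniform, and a Cox process satisfying Condition \ref{C:N} with $\rho_0\equiv1$, such that the following holds. If $a_n\le\bar a$ for all $n$, then for some $c>0$,
\[
\E\,\Pi_n\big(\|\rho-\rho_0\|_{L^1}\le c\,n^{-\frac{\alpha_-}{2\alpha_-+d}}\,\big|\,N^{(n)},Z^{(n)}\big)\to0.
\]
\end{theorem}

The ground truth here is constant, but the posterior mistakes the excess variability of the counts for roughness of $\rho_0$. The uniform hyper-prior, $a_n=0$, is included. A related effect is known in parametric models, where information criteria based on the Poisson likelihood need a correction under clustering \cite{CCW}.

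\section{Discussion}\label{Sec:Disc}

For a fixed regularity, the procedures of \cite{DG} keep their rates on clustered or repulsive patterns without any modification. When the regularity is learned from the data, the hyper-prior has to penalise roughness more heavily than the Poisson model would suggest.

We have not optimised the number of cumulants used, which in our proof grows as $\alpha$ decreases to $d/p$. Nor do we treat long-range dependence between the points, or links that violate Condition \ref{C:Link}. Finally, the results concern rates only. The spread of \eqref{Eq:Post} is set by the Poisson likelihood, so its credible sets should not be expected to have nominal coverage under clustering.

\clearpage
\begin{center}\LARGE\bf Supplementary Material\end{center}
\appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$ or on the realisation of $Z$, and neither do the constants implicit in $\lesssim$ and $\asymp$.

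\section{Further background material}

\subsection{Clustered and repulsive point processes}\label{App:N}

Suppose that, given $Z$, the process has factorial cumulant densities $c_l$, with $c_1=\rho_0\circ Z$ bounded. The measure $\gamma_j$ is the sum, over partitions of $\{1,\dots,j\}$, of the measures $c_l\,dx_1\cdots dx_l$ carried to the corresponding diagonals, where $l$ is the number of blocks. Condition \ref{C:N} therefore holds if, for each $l\ge2$,
\begin{equation}\label{Eq:Fact}
\sup_{x_1}\int|c_l(x_1,\dots,x_l)|\,dx_2\cdots dx_l\le C_l
\end{equation}
with $C_l$ deterministic. For Poisson processes, $c_l=0$ when $l\ge2$. The following computations are standard.

\begin{example}[Log-Gaussian Cox processes]\rm
Let the random intensity be $\rho_0(Z(x))e^{Y(x)-K(0)/2}$. Here $Y$ is an unobserved centred stationary Gaussian field, independent of $Z$, with integrable covariance $K$. Then $c_l$ is $\prod_i\rho_0(Z(x_i))$ times the sum, over connected graphs on $\{1,\dots,l\}$, of $\prod_{\text{edges }ii'}(e^{K(x_i-x_{i'})}-1)$. The function $e^K-1$ is bounded and integrable. Integrating along a spanning tree of each graph gives \eqref{Eq:Fact}.
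\end{example}

\begin{example}[Neyman--Scott and determinantal processes]\rm
Take a stationary process of intensity $\lambda\ge\|\rho_0\|_\infty$, independent of $Z$, and retain each point $x$ independently with probability $\rho_0(Z(x))/\lambda$. Then \eqref{Eq:Mean} holds. Thinning multiplies $c_l$ by the retention probabilities, so it preserves \eqref{Eq:Fact}.

For a Neyman--Scott process with dispersal density $f$ and cluster sizes having all moments, $c_l$ is a multiple of $\int\prod_if(x_i-y)dy$. For a determinantal process with bounded integrable kernel $K(x-y)$, it is, up to sign, the sum of $\prod_iK(x_i-x_{\sigma(i)})$ over $l$-cycles $\sigma$. Both satisfy \eqref{Eq:Fact}.
\end{example}

\subsection{Covariate fields}\label{App:Z}

Condition \ref{C:Z}(a) holds if $|\mathrm{Cov}[f(Z(0)),f(Z(x))]|\le\chi(x)\nu(f^2)$ for an integrable function $\chi$.

Suppose first that the components of $Z$ are obtained by applying the standard normal distribution function to independent standardised stationary Gaussian fields with integrable covariances $K_1,\dots,K_d$. Expanding in Hermite polynomials gives the bound with $\chi=\max_i|K_i|$.

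Suppose next that $Z$ takes i.i.d.\ values with law $\nu$ on the cells of an independent stationary tessellation. Then $\chi(x)$ can be taken to be the probability that $0$ and $x$ share a cell. Its integral is the mean volume of the cell containing the origin, which is finite for the Poisson--Voronoi tessellation.

\subsection{Properties of the rescaled priors}\label{App:P}

Set
\[
k=k_\alpha=n^{d/(2\alpha+d)},\qquad\eps=\eps_\alpha=n^{-\alpha/(2\alpha+d)}=k^{-\alpha/d}=\sqrt{k/n}.
\]
Let $\tP=\tP_\alpha$ be the law of $k^{-1/p}W$ on $C(\Zc)$, so that the rescaled prior is its image under $w\mapsto\eta\circ w$. For $u\ge1$ and a large constant $C_0$, define compact subsets of $C(\Zc)$ by
\[
\Kc(u)=\begin{cases}
\{h:\|h\|_{H^\alpha}\le C_0\sqrt u\},&p=2,\\
\{h_1+h_2:\|h_1\|_{B^\alpha_1}\le C_0u,\ \|h_2\|_{H^{\alpha-d/2}}\le C_0\sqrt{u/k}\},&p=1.
\end{cases}
\]
Let $\Qc_j$ be the partition of $\Zc$ into dyadic cubes of side $2^{-j}$. Let $\Pc$ be the space of polynomials of degree less than $r$, and $r_0$ its dimension. Put
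\[
e_Q(h)=\min_{P\in\Pc}\sup_Q|h-P|,\qquad
\omega_j(h)=\Big(2^{-jd}\sum_{Q\in\Qc_j}e_Q(h)^p\Big)^{1/p}.
\]
Both are seminorms in $h$, and $e_Q(h)$ is monotone in $Q$.

\begin{lemma}\label{L:P}
Let $\alpha>d/p$ and $u\ge1$.
\begin{itemize}
\item[(i)] For closed $A\subseteq C(\Zc)$, $\ \tP((A+\Kc(u))^c)\le e^{-uk}/\tP(A)$.
\item[(ii)] $\tP(\|w\|_\infty\le1)\to1$, and $\tP(\|w-w_0\|_\infty\le\eps)\ge\exp\{-C(1+\|w_0\|_{B^\alpha_p}^p)k\}$ for $w_0\in B^\alpha_p$.
\item[(iii)] If $p'\in\{1,2\}$ and $d/p'<s<r$, then $\sum_{Q\in\Qc_j}e_Q(h)^{p'}\le C2^{-j(sp'-d)}\|h\|_{B^s_{p'}}^{p'}$.
\item[(iv)] Let $h\in\Kc(u)$ and $m=2^{Jd}\ge k$. Then $\|h\|_\infty\le Cu$ and
\[
\sum_{Q\in\Qc_{J+i}}\min\{1,e_Q(h)/\eps\}^2\le Cum\,(k/m)^{p\alpha/d}\,2^{-i(p\alpha-d)},\qquad i\ge0.
\]
If $m\ge uk$, then also $\omega_J(h)\le C\eps\sqrt{uk/m}$.
\item[(v)] For fixed $u$, the set $\Kc(u)$ has an $\eps$-net in supremum norm with at most $e^{Ck}$ elements.
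\end{itemize}
For the wavelet priors, (i), (ii) and (iv) hold uniformly for $\alpha$ in compact subsets of $(d/p,r)$.
\end{lemma}

\begin{proof}
(i) We use two isoperimetric inequalities, employed in \cite{vdVvZ08,ADH21} to construct sieves. For a centred Gaussian measure $\Pi$ with RKHS unit ball $\mathcal H_1$,
\[
\Pi((A+2\sqrt x\,\mathcal H_1)^c)\le e^{-x}/\Pi(A),\qquad x>0;
\]
see \cite{B75,M91}. For the law $\Pi$ of an i.i.d.\ Laplace sequence, the same bound holds for the enlargement $A+C\sqrt xB_{\ell^2}+CxB_{\ell^1}$, where $B_{\ell^2},B_{\ell^1}$ are the unit balls and $C$ is numerical \cite{T91,M91}. Take $x=uk$ and rescale.

(ii) The first claim holds because $\E\|W\|_\infty<\infty$. Recentring the ball from $0$ to $w_0$ costs a factor at most $\exp(Ck\|w_0\|^p_{B^\alpha_p})$. For $p=2$ this is \cite[Corollary 2.6.18]{GN16}, and for $p=1$ it follows by comparing the Laplace densities. So let $w_0=0$.

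For the wavelet priors, choose $J$ with $2^{Jd}\asymp k$ and put $s=\alpha-d/p$. The level-$i$ part of $k^{-1/p}W$ is bounded by $C\eps2^{-(i-J)s}\max|\xi_\ell|$, with the maximum over that level. It therefore suffices that $|\xi_\ell|\le c2^{(i-J)s-|i-J|s/2}$ on every level $i$. Minus the logarithm of the probability of this event is
\[
\lesssim\sum_{i\le J}2^{id}(1+J-i)+\sum_{i>J}2^{id}\exp(-c2^{(i-J)s/2})\lesssim k.
\]
For general Gaussian $W$ we use the entropy bound \cite{BS67,ET96}
\begin{equation}\label{Eq:Ent}
\log\mathcal N\big(\delta;\{\|h\|_{B^s_{p'}}\le1\},\|\cdot\|_\infty\big)\lesssim\delta^{-d/s},\qquad s>d/p',
\end{equation}
where $\mathcal N$ is the covering number. By \cite[Theorem 1.2]{LL99}, it implies $-\log\Pr(\|W\|_\infty\le\delta)\lesssim\delta^{-2d/(2\alpha-d)}$. The right side equals $k$ at $\delta=\sqrt k\,\eps$.

(iii) Let $\|h\|_{B^s_{p'}}=1$ and let $h^{(i)}$ be the level-$i$ part of $h$. Its coefficients have $\ell^{p'}$-norm $\lesssim2^{-i(s+d/2-d/p')}$. For $i\ge j$, bound $e_Q(h^{(i)})$ by $\sup_Q|h^{(i)}|$; each wavelet meets $O(1)$ cubes. For $i<j$, use a Taylor polynomial; each wavelet meets $O(2^{(j-i)d})$ cubes. This gives
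\[
\Big(2^{-jd}\sum_{Q\in\Qc_j}e_Q(h^{(i)})^{p'}\Big)^{1/p'}\lesssim2^{-js}
\begin{cases}2^{-(i-j)(s-d/p')},&i\ge j,\\2^{-(j-i)(r-s)},&i<j.\end{cases}
\]
Sum over $i$.

(iv) The first bound follows from $B^s_{p'}\subset C(\Zc)$ for $s>d/p'$. Apply (iii) to $h$ when $p=2$, and to $h_1,h_2$ when $p=1$. With sums over $\Qc_{J+i}$,
\begin{align*}
\sum(e_Q(h)/\eps)^2&\lesssim um(k/m)^{2\alpha/d}2^{-i(2\alpha-d)},\\
\sum e_Q(h_1)/\eps&\lesssim um(k/m)^{\alpha/d}2^{-i(\alpha-d)},\\
\sum(e_Q(h_2)/\eps)^2&\lesssim um(k/m)^{2\alpha/d-1}2^{-2i(\alpha-d)}.
\end{align*}
The second bound follows from $\min(1,x+y)^2\le2x+2y^2$ and $\alpha>d/p$. The third follows by taking $i=0$ and using Cauchy--Schwarz for $h_2$.

(v) Apply \eqref{Eq:Ent}, noting that $\eps^{-d/\alpha}=(\sqrt k\,\eps)^{-d/(\alpha-d/2)}=k$.
\end{proof}

By (i) and (ii), the sets $\Vc(u)=\Vc_\alpha(u)=\{v:\|v\|_\infty\le\eps\}+\Kc(u)$ satisfy
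\begin{equation}\label{Eq:Sieve}
\tP(\Vc(u)^c)\le e^{(C-u)k}.
\end{equation}

\section{A general bound on the integrated likelihood and proofs of Theorems \ref{Th:G} and \ref{Th:L}}

Let $\Lambda=n\mu_n$ and $\rho_0=\eta\circ w_0$. For bounded Borel $f$ on $\Zc$, define
\[
S(f)=\sum_if(Z(X_i))-\int f\rho_0\,d\Lambda,
\]
which is centred given $Z$ by \eqref{Eq:Mean}. With $f_w=\log(\eta(w)/\rho_0)$, the Poisson log-likelihood ratio is
\begin{equation}\label{Eq:LL}
\Lc(w)=S(f_w)-\int\rho_0(e^{f_w}-1-f_w)\,d\Lambda.
\end{equation}
The posterior of $w$ is proportional to $e^{\Lc}d\tP$. Put $\Delta(w)=\int\min\{1,(w-w_0)^2\}d\Lambda$. Until Section \ref{App:Main}, all probabilities are conditional on $Z$, so $\Lambda$ is an arbitrary fixed measure of mass $n$.

\begin{theorem}\label{Th:Gen}
Assume Conditions \ref{C:N} and \ref{C:Link}, with $w_0\in C(\Zc)$, and let $\alpha>d/p$. There are $c,C_1>0$ such that for all large $n$, with probability at least $1-C_1/k$,
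\begin{equation}\label{Eq:Gen}
\int_Ee^{\Lc}\,d\tP\le e^{C_1k}\Big(\int_Ee^{-c\Delta}\,d\tP\Big)^{1/2}\qquad\text{for all Borel }E\subseteq C(\Zc).
\end{equation}
The constants depend on $w_0$ only through a bound on $\|w_0\|_\infty$, and on the point process only through $(\Gamma_j)$. For the wavelet priors they are uniform for $\alpha$ in compact subsets of $(d/p,r)$.
\end{theorem}

Inequality \eqref{Eq:Gen} controls both the sets far from $w_0$ and the sets of small prior mass. Its proof starts from the midpoint device of maximum likelihood theory \cite[Chapter 4]{vdG00}. Define
\[
g(z,y)=\log\frac{\eta(y)+\rho_0(z)}{2\rho_0(z)},\qquad g_w(z)=g(z,w(z)).
\]
Since $\rho_0$ is bounded above and away from zero, Condition \ref{C:Link} gives
\begin{equation}\label{Eq:g}
g\ge-\log2,\qquad|\partial_yg|+|\partial_y^2g|\le C,\qquad|g(z,y)|\ge c\min\{1,|y-w_0(z)|\}.
\end{equation}
For the last bound, note that $g(z,\cdot)$ is increasing, vanishes at $w_0(z)$, and has derivative bounded below on $\{|y|\le\|w_0\|_\infty+1\}$. For an even integer $q$, let
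\[
\Phi(w)=\int(g_w^2+g_w^{2q})\,d\Lambda,\qquad\|f\|_*=\max\{\|f\|_{L^2(\Lambda)},\|f\|_{L^{2q}(\Lambda)}\}.
\]

\begin{proof}[Proof of Theorem \ref{Th:Gen}]
Set $\theta=d/(p\alpha)<1$, $\gamma=p\alpha-d$ and $\tau=(1-\theta)/2$. When $\alpha$ ranges over a compact set, use its smallest value in these three definitions. Take $q$ from Lemma \ref{L:Key} below.

We have $\log x\le2\log((1+x)/2)$ and $\eta(w)-\rho_0=2\rho_0(e^{g_w}-1)$. Also, $e^y-1-y\gtrsim y^2+y^{2q}$ for $y\ge-\log2$. Hence, for some $c_1>0$,
\[
\Lc(w)\le2S(g_w)-2\int\rho_0(e^{g_w}-1-g_w)\,d\Lambda\le2S(g_w)-c_1\Phi(w).
\]
Let $F(w)=4S(g_w)-c_1\Phi(w)$, a continuous function on $C(\Zc)$. Then $2\Lc\le F-c_1\Phi$, and $\Phi\gtrsim\Delta$ by \eqref{Eq:g}. By Cauchy--Schwarz it is enough to prove that $\int e^Fd\tP\le e^{Ck}$ with probability at least $1-C/k$.

For $u\in\{1,2,4,\dots\}$, let $m_u$ be the smallest power of $2^d$ exceeding $C'ku^\theta$. If $C'$ is large, Lemma \ref{L:P}(iv) shows that every $h\in\Kc(u)$ satisfies \eqref{Eq:U} with $m=m_u$, $t=\eps$ and $R=Cu$. Consider the random closed set
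\[
A=\big\{v:\ \|v\|_\infty\le1,\ F(v+h)\le C_2ku^{\theta+\tau}\ \text{for all }u\in\{1,2,4,\dots\},\ h\in\Kc(u)\big\}.
\]
Apply Lemma \ref{L:Key} with $c_0=c_1/4$. For $C_2$ large, each \emph{fixed} $v$ with $\|v\|_\infty\le1$ satisfies
\[
\Pr(v\notin A)\le\sum_uC/m_u\le C/k.
\]
The event $\{v\in A\}$ is jointly measurable in $v$ and the data, since $F$ is continuous and the sets $\Kc(u)$ are separable. Fubini's theorem gives $\E\,\tP(\{\|v\|_\infty\le1\}\setminus A)\le C/k$. By Markov's inequality and Lemma \ref{L:P}(ii), $\tP(A)\ge1/2$ with probability at least $1-C/k$, for large $n$.

Fix data for which this holds. We have $F\le C_2ku^{\theta+\tau}$ on $A+\Kc(u)$, and by Lemma \ref{L:P}(i) the complement of that set has prior mass at most $2e^{-uk}$. Since $\theta+\tau<1$,
\[
\int e^Fd\tP\le e^{C_2k}+\sum_u2\exp\{C_2k(2u)^{\theta+\tau}-uk\}\le e^{Ck}.\qedhere
\]
\end{proof}

The next lemma is the main estimate. It asks for no smoothness of $v$, which is why it applies to draws from the prior for every $\alpha>d/p$. The adaptive partition in its proof follows Birman and Solomyak \cite{BS67}.

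\begin{lemma}\label{L:Key}
Let $\gamma,\tau>0$. There is an even $q=q(d,r,\gamma,\tau)$ such that, for each $c_0>0$, the following holds for some $C$. Let $v\in C(\Zc)$ with $\|v\|_\infty\le1$, and let $R\ge1$, $m=2^{Jd}$ and $t\in(0,1]$ with $nt^2\le m$. Then, with probability at least $1-C/m$,
\[
S(g_{v+h})\le c_0\Phi(v+h)+CR^\tau m
\]
for all $h\in C(\Zc)$ such that
\begin{equation}\label{Eq:U}
\|h\|_\infty\le R,\qquad\sum_{Q\in\Qc_{J+i}}\min\{1,e_Q(h)/t\}^2\le m2^{-\gamma i}\quad\text{for all }i\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $b=4r_0+4$ and choose $q$ even with
\begin{equation}\label{Eq:q}
q\ge2b+2,\qquad6b/q\le\tau,\qquad\gamma(1-3/q)>3d/q,\qquad\gamma(1/2-1/q)>d/q.
\end{equation}
Write $G_h=g_{v+h}$ and $\Phi_Q(P)=\int_Q(G_P^2+G_P^{2q})d\Lambda$.

\emph{Step 1: bounds on single cubes.} For a dyadic cube $Q$, let $Y_Q\ge1$ be the least number such that, for all $P,P'\in\Pc$ bounded by $2R$ on $Q$,
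\begin{align}
|S(G_P1_Q)|&\le Y_Q(1+\Phi_Q(P))^{2/3},\label{Eq:Ya}\\
|S((G_P-G_{P'})1_Q)|&\le Y_Q(1+\Lambda(Q))^{1/2}\sup_Q|P-P'|,\label{Eq:Yb}\\
|S(1_Q)|&\le Y_Q(1+\Lambda(Q))^{1/2}.\label{Eq:Yc}
\end{align}
Let $\Fc_Q$ consist of $0$ and the functions inside $S$, each divided by the factor that multiplies $Y_Q$. This class is separable in supremum norm. We claim that it is bounded in $\|\cdot\|_*$ by a constant, and is covered by $(CR/\delta)^b$ sets of $\|\cdot\|_*$-diameter at most $\delta$, for every $\delta\in(0,1]$.

For \eqref{Eq:Ya}, we have $\|G_P1_Q\|_*\le(1+\Phi_Q(P))^{1/2}$. The normalised function thus has norm at most $1$, and less than $\delta$ if $1+\Phi_Q(P)>\delta^{-6}$. For the remaining $P$, $\|G_P1_Q\|_*\le\delta^{-3}$. On $Q$ we have $|v+P-w_0|\le CR$, so \eqref{Eq:g} gives $|v+P-w_0|\le CR|G_P|$ there. These $P$ therefore form a set of diameter at most $CR\delta^{-3}$ for the seminorm $\|P1_Q\|_*$. By a volume comparison, they split into $(CR\delta^{-4})^{r_0}$ sets of diameter at most $\delta$. Now use $|G_P-G_{P'}|\le C|P-P'|$, and divide the range $[0,1]$ of $(1+\Phi_Q(P))^{-2/3}$ into intervals of length $\delta^4$. This gives the claim for these functions.

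The functions from \eqref{Eq:Yb} have the form
\[
(1+\Lambda(Q))^{-1/2}\,1_Q\,P''\int_0^1\partial_yg\big(\cdot,v+P'+s(P-P')\big)ds,\qquad P''\in\Pc,\quad\sup_Q|P''|=1.
\]
By \eqref{Eq:g} and the inequality $\|f1_Q\|_*\le(1+\Lambda(Q))^{1/2}\sup_Q|f|$, this expression is bounded in $\|\cdot\|_*$, and Lipschitz in $(P,P',P'')$ for the supremum norm on $Q$. So $(CR/\delta)^{3r_0}$ sets suffice. Finally, \eqref{Eq:Yc} adds a single function of norm at most one. The claim follows.

Apply Lemma \ref{L:Max}(ii) below on each level and take a union bound. With probability at least $1-C/m$,
\begin{equation}\label{Eq:Y}
\sum_{Q\in\Qc_{J+i}}Y_Q^q\le CR^{2b}m2^{id}\qquad\text{for all }i\ge0.
\end{equation}
The rest of the proof is deterministic. Fix $h$ satisfying \eqref{Eq:U}, write $e_Q=e_Q(h)$, and let $P_Q$ attain this minimum. Then $\sup_Q|P_Q|\le2R$.

\emph{Step 2: the piecewise polynomial part.} Let $\Tc$ be the family of maximal cubes among those of level at least $J$ with $e_Q\le t$. By \eqref{Eq:U}, at most $m2^{-\gamma i}$ cubes of level $J+i$ have $e_Q>t$. So $\Tc$ is a finite partition of $\Zc$, with at most $Cm2^{-\gamma i}$ cubes of level $J+i$. H\"older's inequality, \eqref{Eq:q} and \eqref{Eq:Y} give
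\begin{equation}\label{Eq:Y3}
\sum_{Q\in\Tc}Y_Q^3\lesssim\sum_{i\ge0}(m2^{-\gamma i})^{1-3/q}(R^{2b}m2^{id})^{3/q}\lesssim R^\tau m.
\end{equation}
On $Q\in\Tc$ we have $|G_{P_Q}-G_h|\le Ct$, so $\sum_{\Tc}\Phi_Q(P_Q)\le C(\Phi(v+h)+nt^2)$. Use \eqref{Eq:Ya} and the inequality $Yx^{2/3}\le c'x+Y^3/c'^2$ with $c'$ small. This yields
\begin{equation}\label{Eq:Main}
\sum_{Q\in\Tc}S(G_{P_Q}1_Q)\le c_0\Phi(v+h)+CR^\tau m.
\end{equation}

\emph{Step 3: the remainder.} Let $T_Q=S((G_h-G_{P_Q})1_Q)$. Since $S$ is the difference of two positive measures,
\begin{equation}\label{Eq:Crude}
|T_Q|\le Ce_Q\Big(S(1_Q)+2\int_Q\rho_0\,d\Lambda\Big).
\end{equation}
Call $Q$ light if $\Lambda(Q)<1$, and heavy otherwise. For light $Q$, \eqref{Eq:Crude} and \eqref{Eq:Yc} give $|T_Q|\le Ce_QY_Q$. For heavy $Q$, sum over its children $Q'$:
\[
T_Q=\sum_{Q'}\big\{T_{Q'}+S((G_{P_{Q'}}-G_{P_Q})1_{Q'})\big\}.
\]
Here $\sup_{Q'}|P_{Q'}-P_Q|\le2e_Q$. With $\bar Y_Q=\sum_{Q'}Y_{Q'}$, \eqref{Eq:Yb} and the bound for light cubes give
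\[
|T_Q|\le\sum_{Q'\text{ heavy}}|T_{Q'}|+Ce_Q\Lambda(Q)^{1/2}\bar Y_Q.
\]
We iterate this from each heavy cube of $\Tc$. By \eqref{Eq:Crude} and the uniform continuity of $h$, $\sum_{Q\in\Qc_j}|T_Q|\to0$ as $j\to\infty$. All descendants of cubes in $\Tc$ have $e_Q\le t\le1$. Hence
\[
\sum_{Q\in\Tc}|T_Q|\lesssim\sum_{Q\in\Tc}Y_Q+\sum_{i\ge0}\ \sum_{Q\in\Qc_{J+i}:\,e_Q\le t}e_Q\Lambda(Q)^{1/2}\bar Y_Q.
\]
The first sum is covered by \eqref{Eq:Y3}. In the second, apply H\"older's inequality with exponents $(s,2,q)$, where $1/s=1/2-1/q$. Since $(e_Q/t)^s\le(e_Q/t)^2$, \eqref{Eq:U} and \eqref{Eq:Y} bound the $i$-th term by a multiple of
\[
t(m2^{-\gamma i})^{1/s}\,n^{1/2}\,(R^{2b}m2^{id})^{1/q}
=t\sqrt{nm}\,R^{2b/q}2^{-i(\gamma/s-d/q)}.
\]
We have $t\sqrt{nm}\le m$, so by \eqref{Eq:q} the sum over $i$ is $O(R^\tau m)$. Adding \eqref{Eq:Main} completes the proof.
\end{proof}

It remains to derive the moment bounds used in Step 1 from Condition \ref{C:N}.

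\begin{lemma}\label{L:Max}
Let $q\ge2$ be even and let $A_1,\dots,A_I\subseteq\Zc$ be disjoint Borel sets.
\begin{itemize}
\item[(i)] Let $f_i$ be bounded Borel functions vanishing off $A_i$, with $\|f_i\|_*\le1$. Then $\sum_iS(f_i)^q$ has mean and variance at most $CI$.
\item[(ii)] Let $\Fc_i\ni0$ be classes of such functions, separable in supremum norm. Suppose that for all $\delta\in(0,1]$, each $\Fc_i$ is covered by $(B/\delta)^b$ sets of $\|\cdot\|_*$-diameter at most $\delta$, where $B\ge1$ and $q\ge2b+2$. Then, with probability at least $1-C/I$,
\[
\sum_i\sup_{f\in\Fc_i}|S(f)|^q\le CB^{2b}I.
\]
\end{itemize}
The constant $C$ depends only on $q$ and $\Gamma_2,\dots,\Gamma_{2q}$.
\end{lemma}

\begin{proof}
(i) Each marginal of $|\gamma_j|$ is at most $\Gamma_j$ times Lebesgue measure. By H\"older's inequality,
\begin{equation}\label{Eq:Cum}
\int\prod_{l=1}^j|\phi_l(Z(x_l))|\,d|\gamma_j|\le\Gamma_j\prod_{l=1}^j\|\phi_l\|_{L^j(\Lambda)}.
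\end{equation}
Moreover, $\|f\|_{L^j(\Lambda)}\le\|f\|_*$ for $2\le j\le2q$. So all joint cumulants of the $S(f_i)$ of these orders are bounded, and those of order one vanish. The moment--cumulant formula gives the bound on the mean.

The same formula expresses $\mathrm{Cov}[S(f_i)^q,S(f_{i'})^q]$ as a sum of products of cumulants. The sum runs over the partitions of the $2q$ factors in which some block meets both groups of $q$ factors. Fix such a partition and such a block, of size $j$, and bound the cumulants of the other blocks by constants. Let $\phi=\sum_i|f_i|$. Summed over all $(i,i')$, the absolute values of the cumulants of the chosen block are at most
\[
\int\prod_{l=1}^j\phi(Z(x_l))\,d|\gamma_j|\le\Gamma_j\|\phi\|_{L^j(\Lambda)}^j=\Gamma_j\sum_i\|f_i\|^j_{L^j(\Lambda)}\le\Gamma_jI,
\]
where the equality uses that the $A_i$ are disjoint. This bounds the variance.

(ii) The functional $S$ is continuous in supremum norm, so we may take the classes countable. Let $\pi_0f=0$. For $l\ge1$, let $\pi_lf$ be a point within $2^{-l}$ of $f$ in a net of $\Fc_i$ of size at most $(B2^l)^b$. By \eqref{Eq:Cum} with $j=2$ and the Borel--Cantelli lemma, $S(f)=\sum_{l\ge1}S(\pi_lf-\pi_{l-1}f)$ almost surely.

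There are at most $(B2^l)^{2b}$ increments at stage $l$, each of norm at most $3\cdot2^{-l}$. Since $(\sum_l|x_l|)^q\le C\sum_l2^l|x_l|^q$,
\[
\sum_i\sup_{\Fc_i}|S(f)|^q\le C\sum_{l\ge1}2^{l(1-q)}\sum_{a\le(B2^l)^{2b}}\ \sum_iS(f_{i,l,a})^q,
\]
where the $f_{i,l,a}$ are the normalised increments, padded with zeros. Each innermost sum satisfies (i), and the weights add up to at most $CB^{2b}$. By Minkowski's inequality, the right side has mean at most $CB^{2b}I$ and standard deviation at most $CB^{2b}\sqrt I$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Proofs of Theorems \ref{Th:G} and \ref{Th:L}}\label{App:Main}

\emph{The empirical distance.} On $B=\{\|w-w_0\|_\infty\le\eps\}$ we have $\|f_w\|_\infty\le C\eps$. Let $\bar f$ be the mean of $f_w$ under $\tP(\cdot|B)$. By \eqref{Eq:LL}, Jensen's inequality and Lemma \ref{L:P}(ii),
\[
\log\int e^{\Lc}d\tP\ge S(\bar f)-Ck.
\]
By \eqref{Eq:Cum}, $\Var[S(\bar f)|Z]\le Ck$. Hence, with probability at least $1-C/k$,
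\begin{equation}\label{Eq:Den}
\int e^{\Lc}d\tP\ge e^{-Ck}.
\end{equation}
Let $E=\Vc(u)^c\cup\{\Delta>uk\}$. By \eqref{Eq:Gen}, \eqref{Eq:Sieve} and \eqref{Eq:Den}, with probability at least $1-C/k$ the posterior mass of $E$ is at most
\[
e^{Ck}\big(e^{(C-u)k}+e^{-cuk}\big)^{1/2}\le e^{-k},
\]
for a large constant $u$, which we now fix. The set $\Vc(u)$ is uniformly bounded. So for $w\notin E$,
\[
\|\eta(w)-\rho_0\|^2_{L^2(\mu_n)}\lesssim\|w-w_0\|^2_{L^2(\mu_n)}\lesssim\Delta(w)/n\le u\eps^2.
\]
This proves \eqref{Eq:Emp}. For \eqref{Eq:Pop} it now suffices to show that, with probability tending to one,
\begin{equation}\label{Eq:Tr}
\nu(|w-w_0|)\le4\mu_n(|w-w_0|)+C\eps\qquad\text{for all }w\in\Vc(u).
\end{equation}

\emph{Under Condition \ref{C:Z}(b).} Here $\alpha>1+d/p$, so $w_0$ and $\Kc(u)$ are bounded in $C^1(\Zc)$. Apply the concentration inequality with $t=M'\eps$ to the functions $|h-w_0|$, for $h$ in the net of Lemma \ref{L:P}(v). The total failure probability is at most $2e^{(C-K_2M'^2)k}$, which vanishes for large $M'$. Every $w\in\Vc(u)$ is within $2\eps$ of the net, and \eqref{Eq:Tr} follows.

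\emph{Under Condition \ref{C:Z}(a).} Take $m=2^{Jd}$ with $uk\le m<2^duk$. For $Q\in\Qc_J$, set
\[
\Xi_Q=\sup\big\{\nu(|P|1_Q)-4\mu_n(|P|1_Q):P\in\Pc,\ \sup\nolimits_Q|P|\le1\big\}\in[0,1].
\]
We claim that $\Pr(\Xi_Q>s)\le C/(ns)$ for $s>0$. We may assume $\nu(Q)>0$. Take a $1/2$-net of the unit sphere of $\Pc$ for the norm $\nu(|P|1_Q)$, with at most $5^{r_0}$ elements. Let $\sigma_i$ be their sign functions, multiplied by $1_Q$. Then $\nu(|P|1_Q)\le2\max_i\nu(\sigma_iP)$ for all $P\in\Pc$.

Next, let $(P_a)$ be an Auerbach basis of $\Pc$ for the norm $\|P\|_s=\nu(|P|1_Q)+s\sup_Q|P|$. That is, $\|P_a\|_s=1$, and the coordinates of each $P$ are at most $\|P\|_s$ in absolute value. Since $\nu(P_a^21_Q)\le1/s$, Chebyshev's inequality shows that with probability at least $1-C/(ns)$,
\[
|(\nu-\mu_n)(\sigma_iP_a)|\le1/(4r_0)\qquad\text{for all }i,a.
\]
On this event $\nu(|P|1_Q)\le2\mu_n(|P|1_Q)+\|P\|_s/2$ for all $P$, which rearranges to $\Xi_Q\le s$. This proves the claim.

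Integrating over $s$ gives $\E\sum_Q\Xi_Q\lesssim m\log n/n=o(\eps)$. By Chebyshev's inequality again, $\mu_n(Q)\le\nu(Q)+1/m\le C/m$ for all $Q\in\Qc_J$, except with probability $Km^2/n$. This vanishes because $\alpha>d/2$.

Finally, let $w\in\Vc(u)$. Lemma \ref{L:P}(iii),(iv) gives $m^{-1}\sum_Qe_Q(w-w_0)\le\omega_J(w-w_0)\lesssim\eps$. The best polynomial approximations of $w-w_0$ on the cubes are bounded by a constant, and replacing $w-w_0$ by them changes both integrals in \eqref{Eq:Tr} by $O(\eps)$. Therefore
\[
\nu(|w-w_0|)\le4\mu_n(|w-w_0|)+C\sum_Q\Xi_Q+C\eps,
\]
and \eqref{Eq:Tr} follows from Markov's inequality.\qed

\section{Proofs for the hierarchical priors}

The grid $\Ac_n$ has $O(\log n)$ points. Both $1/k_\alpha$ and $k_\alpha^2/n$ are bounded by a negative power of $n$, uniformly over $\Ac_n$. So events that fail with probability $O(1/k_\alpha+k_\alpha^2/n)$ hold for all $\alpha\in\Ac_n$ at once, with probability tending to one. We work on such events. The joint posterior of $(\alpha,w)$ is proportional to $e^{-a_nk_\alpha}e^{\Lc(w)}d\tP_\alpha(w)$.

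\subsection{Proof of Theorem \ref{Th:A}}

Let $a_0=C_1+1$, with $C_1$ from Theorem \ref{Th:Gen}. Put $b_n=(1+a_n)k_\beta$ and $\delta_n=\sqrt{b_n/n}$.

\emph{Step 1: localisation.} The largest grid point $\alpha\le\beta$ has $k_\alpha\lesssim k_\beta$ and $\|w_0\|_{B^\alpha_p}\le\|w_0\|_{B^\beta_p}$. By \eqref{Eq:Den} for this point, the normalising constant is at least $e^{-C_3b_n}$. By \eqref{Eq:Gen}, the posterior probability of an event $\{w\in E_\alpha\}$ is then at most
\[
e^{C_3b_n}\sum_{\alpha\in\Ac_n}e^{(C_1-a_n)k_\alpha}\Big(\int_{E_\alpha}e^{-c\Delta}d\tP_\alpha\Big)^{1/2}.
\]
Let $L=C_3+1$. The indices with $k_\alpha>Lb_n$ have total posterior mass at most $|\Ac_n|e^{-b_n}$. Only this bound uses $a_n\ge a_0$. For the other indices, let $u_\alpha=L'b_n/k_\alpha$ with $L'$ a large constant, and take $E_\alpha=\Vc_\alpha(u_\alpha)^c\cup\{\Delta>L'b_n\}$. By \eqref{Eq:Sieve}, the posterior concentrates on the pairs $(\alpha,w)$ with
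\begin{equation}\label{Eq:Good}
k_\alpha\le Lb_n,\qquad w\in\Vc_\alpha(u_\alpha),\qquad\Delta(w)\le L'b_n.
\end{equation}

\emph{Step 2: comparison of norms.} Take $m=2^{Jd}\asymp b_n\log n$. Since $\beta>d/p$ and $a_n\le\log n$, we have $m^2/n\to0$ and $m^{1/p}\delta_n\to0$.

The density of $\nu$ is bounded above and below, so $\nu(P^21_Q)\asymp m^{-1}\sup_QP^2$ for $Q\in\Qc_J$ and $P\in\Pc$. Let $(P_a)$ be an orthonormal basis of $\Pc$ in $L^2(Q,\nu)$. Then $\sup_QP_a^2\lesssim m$, and Condition \ref{C:Z}(a) gives $\Var[\mu_n(P_aP_{a'}1_Q)]\lesssim m/n$. Hence, with probability $1-O(m^2/n)$,
\[
\tfrac12\nu(P^21_Q)\le\mu_n(P^21_Q)\le2\nu(P^21_Q)\qquad\text{for all }Q\in\Qc_J,\ P\in\Pc.
\]
On this event $\mu_n(Q)\asymp1/m$. Using $|P|\ge P^2/\sup_Q|P|$, both $\mu_n(|P|1_Q)$ and $\int_Q|P|$ are of order $m^{-1}\sup_Q|P|$. Approximating on each cube, we obtain for all $f\in C(\Zc)$
\begin{equation}\label{Eq:Two}
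\|f\|_{L^1}\le C_*\big(\mu_n(|f|)+\omega_J(f)\big),\qquad\mu_n(|f|)\le C_*\big(\|f\|_{L^1}+\omega_J(f)\big),
\end{equation}
where $C_*\ge1$ depends only on $d$, $r$ and $\nu$.

\emph{Step 3: conclusion.} Let $(\alpha,w)$ satisfy \eqref{Eq:Good}, and put $f=w-w_0$. Since $u_\alpha k_\alpha/m\to0$, Lemma \ref{L:P}(iii),(iv) gives, for large $n$,
\begin{equation}\label{Eq:Om}
\omega_J(f)\le2\eps_\alpha+Cm^{-\beta/d}\|w_0\|_{B^\beta_p}\lesssim\delta_n.
\end{equation}
In particular, $\max_Qe_Q(f)\le m^{1/p}\omega_J(f)\to0$. Let $P_Q$ be a best approximation of $f$ on $Q\in\Qc_J$. On $Q$ we have $\min(1,P_Q^2)\ge P_Q^2/\max(1,\sup_QP_Q^2)$, so
\[
\min\big(1,\sup\nolimits_QP_Q^2\big)\lesssim m\,\mu_n\big(\min(1,P_Q^2)1_Q\big)\lesssim m\Delta(w)/n+e_Q(f)^2\to0.
\]
Thus $\|f\|_\infty\to0$ uniformly over \eqref{Eq:Good}. Consequently $\mu_n(f^2)=\Delta(w)/n\le L'\delta_n^2$ for large $n$. By \eqref{Eq:Two} and \eqref{Eq:Om}, $\|\eta(w)-\rho_0\|_{L^1}\lesssim\|f\|_{L^1}\lesssim\delta_n$. Since $\delta_n=\sqrt{1+a_n}\,\eps_\beta$, the theorem follows.\qed

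\subsection{Proof of Theorem \ref{Th:F}}

Tile $\R^D$ by unit cubes, called cells, with a uniform random shift. Let $Z$ take i.i.d.\ uniform values on the cells. Condition \ref{C:Z}(a) holds by Appendix \ref{App:Z}, and (b) holds by Hoeffding's inequality given the shift.

Let $N^{(n)}$ be the Cox process whose random intensity is constant on cells, with i.i.d.\ values independent of $Z$. These values equal $\kappa$ with probability $1/\kappa$ and $0$ otherwise, where $\kappa>1$ is chosen below. Then $\rho_0\equiv1$ and $w_0=0$. The densities $c_l$ are bounded and vanish unless all their arguments share a cell, so Condition \ref{C:N} holds. In this proof, \emph{the constants $c,C,C_*$ do not depend on $\kappa$}. The constant $C_1$, the failure probabilities and the meaning of ``large $n$'' may depend on it.

\emph{Step 1: a direction in which the likelihood grows.} Fix $\alpha\in\Ac_n$ and write $k=k_\alpha$, $\eps=\eps_\alpha$. At a level $j$ with $2^{jd}\asymp k$, choose $I\asymp k$ wavelets with disjoint supports. Divide them by $\sqrt n$ and call the results $f_1,\dots,f_I$, so that $\|f_i\|_\infty\le C\eps$.

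If a cell $O$ meets $\Wc_n$ in volume $v_O$ and carries the covariate value $Z_O$, then
\[
\sigma_i^2:=\Var[S(f_i)|Z]=\sum_Of_i(Z_O)^2\big(v_O+(\kappa-1)v_O^2\big).
\]
Given the shift, this has mean $\kappa+o(1)$ and variance $O(\kappa^2k/n)$. So $\kappa/2\le\sigma_i^2\le2\kappa$ for all $i$, except with probability $O(k^2/n)$. In that case $\|f_i\|^2_{L^2(\Lambda)}\le2\kappa$. By \eqref{Eq:Cum}, the fourth cumulant of $S(f_i)$ is $o(1)$, and so $\E[S(f_i)^4|Z]\le13\kappa^2$.

Apply Lemma \ref{L:Max}(i), with $q=2$ and $q=4$, to the functions $f_i/\sqrt{2\kappa}$. Except with probability $O(1/k)$,
\[
\sum_iS(f_i)^2\ge\kappa I/4,\qquad\sum_iS(f_i)^4\le14\kappa^2I.
\]
Let $h=\sum_i\mathrm{sgn}(S(f_i))f_i$. Then $\|h\|_\infty\le C\eps$, and by H\"older's inequality
\[
S(h)=\sum_i|S(f_i)|\ge\frac{(\sum_iS(f_i)^2)^{3/2}}{(\sum_iS(f_i)^4)^{1/2}}\ge c\sqrt\kappa\,k.
\]

\emph{Step 2: translating a neighbourhood of the truth.} Let
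\[
B_\alpha=\{w:\|w\|_\infty\le1,\ \|w\|_{L^1}\le\eps,\ \mu_n(|w|)\le3C_*\eps\}.
\]
Here $\Lc(w)=S(w)-\int(e^w-1-w)d\Lambda$. For $w\in B_\alpha$,
\[
\Lc(w+h)-\Lc(w)=S(h)-\int\big\{(e^w-1)(e^h-1)+e^h-1-h\big\}d\Lambda\ge(c\sqrt\kappa-C)k.
\]
Adding $h$ changes $I$ wavelet coefficients, each by at most $n^{-1/2}$. Under either prior, these coefficients have scale of order $n^{-1/2}$. So the logarithm of their joint prior density falls by at most
\[
C\sum_i\big(1+n|\langle w,f_i\rangle_{L^2}|\big)\le C\big(k+n\eps\|w\|_{L^1}\big)\le Ck.
\]
Also, $B_\alpha$ contains the symmetric ball $\{\|w\|_\infty\le\eps\}$, on which $S(w)$ has prior mean zero. Jensen's inequality and Lemma \ref{L:P}(ii) give $\int_{B_\alpha}e^{\Lc}d\tP_\alpha\ge e^{-Ck}$. Integrating over $B_\alpha+h$ and changing variables, we obtain
\begin{equation}\label{Eq:Shift}
\int e^{\Lc}d\tP_\alpha\ge e^{(c\sqrt\kappa-C)k_\alpha}\int_{B_\alpha}e^{\Lc}d\tP_\alpha\ge e^{(c\sqrt\kappa-2C)k_\alpha}.
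\end{equation}
Fix $\kappa$ so that $c\sqrt\kappa-2C\ge\bar a+2$.

\emph{Step 3: conclusion.} Each of the following three events has posterior probability tending to one.

First, $w\notin B_\alpha$. This follows from the first inequality in \eqref{Eq:Shift}.

Second, $C_1k_\alpha>k_{\alpha_-}$. Indeed, \eqref{Eq:Shift} at $\alpha_-$ shows that the normalising constant is at least $\exp(2k_{\alpha_-})$. By \eqref{Eq:Gen}, each index with $C_1k_\alpha\le k_{\alpha_-}$ contributes at most $\exp(k_{\alpha_-})$ to it.

Third, $\|w\|_\infty\le1$ and $\mu_n(|w|)\le C_*(\|w\|_{L^1}+2\eps_\alpha)$. To see this, repeat the proof of Theorem \ref{Th:A} with $\beta=\alpha_-$. No index has $k_\alpha>Lb_n$, so no lower bound on $a_n$ is needed. The claim then follows from Step 3 of that proof, \eqref{Eq:Two}, and \eqref{Eq:Om} with $w_0=0$.

The first and third events force $\|w\|_{L^1}>\eps_\alpha$. Together with the second, this gives
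\[
\|e^w-1\|_{L^1}\ge\tfrac12\|w\|_{L^1}>\tfrac12\eps_\alpha>\tfrac12C_1^{-1/2}\,n^{-\frac{\alpha_-}{2\alpha_-+d}},
\]
which proves the theorem.\qed

\end{document}
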